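# Capacitated Vehicle Routing by Segment Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-delivery TSP, a vehicle of capacity $k$ must move $n$ identical pegs to $n$ slots along a shortest closed route in a symmetric metric. Charikar, Khuller and Raghavachari gave a polynomial-time algorithm whose tour makes no intermediate drops and is within a factor 5 of the best tour that may make them, or $4(1+\epsilon)$ in the Euclidean plane. We give a short proof of their theorem, with factors 4 and $3+\epsilon$, for every $k\ge 1$ and with a free or prescribed starting point. We let the vehicle cheat by discarding or creating a full load, and then cancel these operations in pairs by reversing the part of the route between them.

When the starting point is free, a few more lines recover two recent bounds of He and Zhang, on whose work we build: an approximation factor of 3.25, and a ratio of at most 2 between the optimal tours without and with drops.

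**Keywords:** Vehicle routing, Pickup and delivery, Approximation algorithms, Matchings.

## 1. Introduction

Many routing tasks, such as rebalancing a bicycle sharing system, ask one vehicle to move a single commodity from where it is to where it is needed. A short traveling salesman tour visits the right places, but a vehicle following it may overflow or run empty. This paper describes an elementary way to repair such a tour and to bound the cost of the repair.

**$k$-Delivery Traveling Salesman Problem:** The input consists of $n$ identical pegs and $n$ slots in a metric space with symmetric distance $d$, and an integer $k\ge1$. A vehicle that holds at most $k$ pegs starts empty, puts one peg in every slot, and returns to its starting point. The distance traveled is to be minimized.

Chalasani and Motwani [5] gave an approximation ratio of 9.5, and Anily and Bramel [2] gave $7-3/k$. Charikar, Khuller and Raghavachari [6] obtained 5 (their analysis gives $5\frac16$ for odd $k$). He and Zhang [9] recently gave two algorithms, with ratios 4 and 3.25. The second has the simplest earlier analysis that we know.

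**Preemptive Tours:** A *preemptive* tour may set a peg down and collect it later. A *non-preemptive* tour unloads a peg only at its final slot. With a free starting point, the ratio of the two optima was bounded by 4 in [6] and by 2 in [9]. All the tours we output are non-preemptive, and we compare them with the preemptive optimum.

**Our Results:** The following hold in every symmetric metric and for every $k\ge1$.

- We give a short proof of an approximation ratio of 4, and of $3+\epsilon$ in the Euclidean plane for any fixed $\epsilon>0$. This contains the main theorem of [6].
- These ratios also hold when the starting point is prescribed. In [6] that requirement adds 1 to the ratio.
- When the starting point is free, the same proof with one averaging step gives the constants 3.25 and 2 of [9].

**Significance of our work:** Our contribution is the proof, not the constants. The argument of [6] cuts a tour into three kinds of pieces, relates three matchings, simulates a preemptive vehicle by an alternating Euler tour, and ends with a count of nested segments.

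He and Zhang [9, Section 3] count the load along a tour $T$ modulo $k$, find a matching $M$ on the points where the count wraps around, and obtain a route of length $T+2M$. We use the same points and the same matching, and simplify both halves of their argument.

- *Building the route.* They rewire $T$ into a family of cycles, form a connection graph on the cycles, and take a spanning tree of it. They then reverse the cycles at odd depth, splice the cycles recursively, and move the starting point. We replace this construction by one rewriting rule, $X\,a\,Y\,b\,Z\to X\,Y^R\,Z$. There is only ever one route, so no question of connectivity arises.
- *Bounding the matching.* The analyses in both [6] and [9] go through an auxiliary matching of all pegs to all slots, which needs a separate bound in terms of the optimum. We subtract the loads on $T$ from the loads on the optimal tour and read off $2M\le T+C'_k$, where $C'_k$ is the preemptive optimum. The theorem of [6] then follows with no auxiliary matching and no averaging.

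**Related Work:** Several ingredients are known. Running a route backwards while replacing each load $\ell$ by $k-\ell$ is used on whole cycles in [9]. That feasibility does not depend on orientation was noted earlier by Hernández-Pérez and Salazar-González [10]. Reversing a segment is the 2-opt move of Croes [8]. Bounding a matching by a flow is implicit in [6] and explicit in [9], where a factor of 2 is also gained by counting unused capacity along with load. The averaging and the choice of starting point in Section 3 follow [6, 9].

**Outline of the paper:** Section 2 contains the algorithm and the complete proof of the main theorem. Section 3, which that proof does not need, derives the sharper constants.

**Notation:** As in [6], $C_k$ and $C'_k$ are the optimal non-preemptive and preemptive lengths, and one symbol stands for both a walk or matching and its length. Objects that share a location are treated as distinct points at distance zero. If a starting point is prescribed, we call it $q$, and both optima refer to tours that start there. Otherwise $q$ is an extra point at the location of an arbitrary peg. Running times count arithmetic operations on distances.

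## 2. A reversal algorithm for $k$-delivery TSP

This section establishes two theorems. Both hold for every $k\ge1$, with a free or prescribed starting point.

**Theorem 2.1:** *A non-preemptive tour of length at most $4C'_k$ can be found in polynomial time. For points in the Euclidean plane and any fixed $\epsilon>0$, the factor 4 can be replaced by $3+\epsilon$.*

**Theorem 2.2:** *$C_k\le 3C'_k$.*

The only outside results we need are algorithms. In polynomial time one can find a minimum-weight perfect matching in a bipartite graph [1], and a traveling salesman tour within a factor $\alpha$ of the shortest. Here $\alpha=3/2$ in any metric [7], and $\alpha$ may be any constant greater than 1 in the Euclidean plane [3, 11].

### 2.1. Overview of the algorithm

We give the vehicle two fictitious operations. A *dump* discards a full load, and a *refill* fills an empty vehicle. With these it can follow any tour. We then match dumps to refills and remove them one pair at a time.

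Formally, a *stop* has a location and a value. The value is $+1$ for a peg, $-1$ for a slot, $-k$ for a dump, and $+k$ for a refill. The *loads* of a sequence of stops are the partial sums of their values. A *plan* is a sequence of stops that contains every peg and every slot exactly once, has all its loads in $[0,k]$, and ends with load 0. Its length is that of the closed walk from $q$ through its stops in order. A plan without dumps or refills is a non-preemptive tour.

### 2.2. The algorithm

1. Find a traveling salesman tour $T$ through $q$, the pegs and the slots.
2. Follow $T$ from $q$ with an empty vehicle, serving each peg and slot. Whenever a pickup fills the vehicle, dump at that point. Whenever the vehicle reaches a slot empty, refill at that point before serving it.
3. Find a minimum-weight perfect matching $M$ between the dumps and the refills, with distances as weights.
4. Process the pairs of $M$ in any order. For each pair, delete its two stops and reverse the sequence of stops between them.

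For example, let $k=2$, and let $T$ visit pegs $p_1,p_2,p_3$ and then slots $s_1,s_2,s_3$. Steps 2 and 4 give

$$p_1\ p_2\ \text{dump}\ \underline{p_3\ s_1}\ \text{refill}\ s_2\ s_3\quad\longrightarrow\quad p_1\ p_2\ \underline{s_1\ p_3}\ s_2\ s_3 .$$

### 2.3. Analysis

In Step 2 the load never leaves $[0,k]$. On each edge of $T$ it lies in $\{0,\dots,k-1\}$, and it is congruent modulo $k$ to the number of pegs served so far minus the number of slots served so far. The final load is therefore 0. So Step 2 produces a plan of length $T$. Since its values sum to 0, it has as many dumps as refills, and $M$ exists.

#### 2.3.1. Canceling a dump and a refill

Write $Y^R$ for the sequence $Y$ in reverse order.

**Lemma 2.3:** *Let $X\,a\,Y\,b\,Z$ be a plan in which one of the stops $a,b$ is a dump and the other is a refill. Then $X\,Y^R\,Z$ is a plan, and it is longer by at most $2d(a,b)$.*

**Proof:** Loads lie in $[0,k]$, so a dump always takes the load from $k$ to 0, and a refill takes it from 0 to $k$. Thus, for some $\lambda\in\{0,k\}$, the stop $a$ takes the load from $\lambda$ to $k-\lambda$, and $b$ takes it from $k-\lambda$ to $\lambda$.

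A prefix of $Y^R$ is a suffix of $Y$ read backwards. If the old load just before that suffix was $\ell$, the suffix has total value $(k-\lambda)-\ell$. The new load after the prefix is therefore

$$\lambda+(k-\lambda)-\ell\;=\;k-\ell\;\in\;[0,k].$$

The loads in $X$ are unchanged. So are those in $Z$, because the values of $a$ and $b$ cancel. Hence $X\,Y^R\,Z$ is a plan.

The closed walk $q,X,a,b,Y^R,a,b,Z,q$ consists of the edges of the old walk, some of them reversed, and two trips from $a$ to $b$. Skipping the displayed visits to $a$ and $b$ does not lengthen it. $\square$

The remaining stops keep their values and locations, and the lemma allows a dump and a refill in either order. It therefore applies to every pair in turn, however the pairs nest or cross. The algorithm returns a non-preemptive tour from $q$ whose length $L$ satisfies

$$L\le T+2M. \tag{1}$$

#### 2.3.2. Bounding the matching $M$

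A *flow* assigns a real number $x_e$, of either sign, to each arc $e$ of a finite directed multigraph on points of the metric space. Its *cost* is $\sum_e |x_e|\,d(e)$. Its *net outflow* at $v$ is the sum of $x_e$ over the arcs leaving $v$, minus the sum over the arcs entering $v$. Let $z(v)$ be the number of dumps minus the number of refills that Step 2 makes at $v$.

The next lemma is the textbook integrality of minimum-cost flows [1]. We include its proof for completeness.

**Lemma 2.4:** *A flow with net outflow $z(v)$ at every point $v$ has cost at least $M$.*

**Proof:** Discard loops. Since $z$ is integral, no point meets exactly one arc of non-integral value. So if there are such arcs, some of them form a cycle, ignoring directions. Push flow around this cycle until one of its values becomes an integer. No value changes sign on the way, so the cost varies linearly, and in one of the two directions it does not increase. Repeating this makes the flow integral.

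After reversing its negative arcs, the integral flow decomposes into cycles and unit paths that pair the dumps with the refills. By the triangle inequality, this pairing weighs no more than the cost of the flow. $\square$

**Lemma 2.5:** *For every preemptive tour $C$, we have $2M\le T+C$.*

**Proof:** Regard each step of $C$ and each edge of $T$ as a separate arc, directed along the travel. Let $\ell_C(e)$ be the load on an arc of $C$, and let $\ell_T(e)$ be the load in Step 2 on an arc of $T$. Let $\sigma(v)$ be $1$ at a peg, $-1$ at a slot, and $0$ elsewhere.

The net outflow of $\ell_C$ at $v$ is the net number of pegs that $C$ removes from $v$. This is $\sigma(v)$, whatever intermediate drops are made. The net outflow of $\ell_T$ is $\sigma(v)-kz(v)$. Adding a constant along a closed walk changes no net outflow, so the flow

$$x_e=\frac{\ell_C(e)}{k}-\frac12\quad(e\in C),\qquad\qquad x_e=\frac12-\frac{\ell_T(e)}{k}\quad(e\in T) \tag{2}$$

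has net outflow $z$. Every $|x_e|$ is at most $\frac12$, so its cost is at most $\frac12(T+C)$. Now apply Lemma 2.4. $\square$

#### 2.3.3. Proof of Theorems 2.1 and 2.2

By (1) and Lemma 2.5,

$$L\le 2T+C'_k.$$

Every preemptive tour visits all the pegs, all the slots and the location of $q$. An $\alpha$-approximate tour in Step 1 therefore has $T\le\alpha C'_k$, and so $L\le(2\alpha+1)C'_k$. There are at most $n$ dumps, so Steps 2–4 take polynomial time. Taking $\alpha=3/2$, or $\alpha=1+\epsilon/2$ in the plane, proves Theorem 2.1. Taking a shortest tour, for which $\alpha=1$, proves Theorem 2.2. $\square$

## 3. A sharper analysis

When the starting point is free, the same flow gives the constants of He and Zhang [9].

**Theorem 3.1:** *Suppose that the starting point is free, and let $k\ge1$. A non-preemptive tour of length at most $3.25\,C'_k$ can be found in polynomial time. Moreover, $C_k\le 2C'_k$.*

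**Proof:** Capacity beyond $n$ is never used, so assume $k\le n$. For each $i\in\{0,\dots,k-1\}$, run Steps 2–4 with initial load $i$, so that plans now begin and end with load $i$. Let $M_i$ be the matching found. The arguments of Section 2.3 apply unchanged. They give a closed route of length at most $T+2M_i$, with no dumps or refills and with all loads in $[0,k]$.

Restart this route at a position of minimum load, and subtract that minimum from all loads. The result is a non-preemptive tour that starts empty. Return the shortest of these $k$ tours. Its length is at most $T+2\overline M$, where $\overline M$ is the mean of the $M_i$.

As $i$ varies, the load $\ell_T(e)$ on a fixed edge takes each of the values $0,\dots,k-1$ once. On the arcs of $T$, replace the constant $\frac12$ in (2) by $\frac{k-1}{2k}$. The net outflows do not change, and the mean of $|x_e|$ on such an arc is

$$\frac1{k^2}\sum_{j=0}^{k-1}\Bigl|\frac{k-1}{2}-j\Bigr|=\frac{\lfloor k^2/4\rfloor}{k^2}\le\frac14 .$$

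Lemma 2.4 gives $\overline M\le \frac14T+\frac12C$ for every preemptive tour $C$. The tour returned thus has length at most

$$\tfrac32\,T+C'_k, \tag{3}$$

which is at most $3.25\,C'_k$ when $\alpha=3/2$.

For the second claim, let $T$ be the walk of a preemptive tour $C$ itself, with $q$ at its start. Step 2 serves each peg and slot on the first visit, and repeated visits affect none of the arguments. Now $\ell_C$ and $\ell_T$ are defined on the same arcs, and

$$x_e=\frac{\ell_C(e)-\ell_T(e)-\frac12}{k}$$

has net outflow $z$. The mean of $|x_e|$ over $i$ is $k^{-2}\sum_{j=0}^{k-1}|\ell_C(e)-j-\frac12|$. This is a convex function of $\ell_C(e)\in[0,k]$ that equals $\frac12$ at both endpoints, so it is at most $\frac12$. Hence $\overline M\le C/2$, and the tour returned has length at most $2C$. $\square$

A tour obtained by doubling a minimum spanning tree has $T\le2C'_k$, and (3) then gives a ratio of 4. So the bounds of [6], including the Euclidean one, can also be proved without Christofides' algorithm or a geometric approximation scheme. Better ratios are known in special metrics, such as $5/3$ against the non-preemptive optimum on trees [4].

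## References

[1] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, "Network Flows: Theory, Algorithms, and Applications," Prentice Hall, (1993).

[2] S. Anily and J. Bramel, "Approximation algorithms for the capacitated traveling salesman problem with pickups and deliveries," *Naval Research Logistics*, 46:654-670, (1999).

[3] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, 45(5):753-782, (1998).

[4] B. Bhattacharya and Y. Hu, "$k$-delivery traveling salesman problem on tree networks," *Proc. of FSTTCS*, (2012).

[5] P. Chalasani and R. Motwani, "Approximating capacitated routing and delivery problems," *SIAM J. Comput.*, 28(6):2133-2149, (1999).

[6] M. Charikar, S. Khuller and B. Raghavachari, "Algorithms for capacitated vehicle routing," Technical Report UMIACS-TR-97-79, University of Maryland, (1997).

[7] N. Christofides, "Worst-case analysis of a new heuristic for the travelling salesman problem," Report 388, Graduate School of Industrial Administration, Carnegie Mellon University, (1976).

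[8] G. A. Croes, "A method for solving traveling-salesman problems," *Operations Research*, 6(6):791-812, (1958).

[9] J. He and G. Zhang, "A better approximation algorithm for $k$-delivery traveling salesman problem," arXiv:2611.40818, (2026).

[10] H. Hernández-Pérez and J.-J. Salazar-González, "Heuristics for the one-commodity pickup-and-delivery traveling salesman problem," *Transportation Science*, 38(2):245-255, (2004).

[11] J. S. B. Mitchell, "Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems," *SIAM J. Comput.*, 28(4):1298-1309, (1999).
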